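# Lower bounds on self-play regret in individual zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract** The known $\Omega(\sqrt T)$ lower bounds on the self-play regret of Hedge and Online Gradient Descent rely on specially chosen games. We prove such bounds game by game. They apply to Regularized Follow the Leader with learning rates at most 1 and strongly convex regularizers meeting two regularity conditions, which hold in the entropic, Euclidean and Tsallis cases. If a zero-sum game has a fully mixed equilibrium and play does not start at an equilibrium, then every common fixed learning rate yields anytime regret at least $c\sqrt T$, with $c$ independent of the rate. After a small random perturbation of the start, the same order holds with high probability in every game whose equilibrium is unique, not pure, and different from the unperturbed start. In almost every game without a pure equilibrium, again from a perturbed start, the players may even use different non-increasing schedules, fixed in advance, and the anytime regret remains $\Omega(\sqrt{T/\log T})$. This is tight: Hedge with one explicit schedule has regret $O(\sqrt{T/\log T})$ in every game with a unique equilibrium. All constants depend on the game.

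**Keywords** Regret lower bounds · Regularized Follow the Leader · Zero-sum games · Self-play · Learning rates

## 1 Introduction

A worst case lower bound shows that some input is hard. It does not say whether the input at hand is hard. Gofer and Mansour (2016) closed this gap for Regularized Follow the Leader (RFTL). Under regularity conditions, they showed that with learning rate $\eta$, the anytime regret (the largest regret over all prefixes) is $\Omega(\min\{1/\eta,\eta Q\})$ on every loss sequence with quadratic variation $Q$.

This question is especially pressing when two learners play a game, because then no adversary chooses the losses. In a zero-sum game the total regret, divided by the number of rounds, is exactly the duality gap of the average strategies. The usual tuning $\eta=1/\sqrt T$ gives regret $O(\sqrt T)$, but someone who wants to solve one particular game can tune the rate for that game. The bound of Gofer and Mansour does not limit the gain, since for constant $\eta$ it is only a constant.

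We show that tuning gains very little. Throughout, learning rates are at most 1, the regularizers satisfy the conditions of Sect. 2.3, and constants may depend on the game.

Our first result concerns every game with a fully mixed equilibrium, however degenerate. Unless play starts at an equilibrium, the anytime regret is at least $c\sqrt T$ for all $T$ and all common fixed rates (Theorem 2).

For equilibria without full support we perturb the start slightly at random. Suppose the equilibrium is unique, not pure, and not the unperturbed start. Then, for every common fixed rate, the probability of anytime regret at most $r$ is $O(e^{-cT/r^2})$ (Theorem 3).

We next let each player follow a separate non-increasing schedule, which may be designed for the game and the horizon but not for the perturbation. In almost every game without a pure equilibrium, the anytime regret is $\Omega(\sqrt T)$ for any two fixed rates and $\Omega(\sqrt{T/\log T})$ for any two schedules (Theorem 4). The logarithm is real: Hedge attains the second bound with a schedule that depends only on $T$ (Theorem 5). Together these results determine the regret of optimally tuned Hedge, from a perturbed start, in almost every zero-sum game (Corollary 2).

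The proofs rest on two facts about self-play. First, *movement costs regret*. An adversary can move a learner a constant distance almost for free, by using tiny losses for a long time. We show that a learning opponent cannot do so, whatever the common rate. If the regret is $r$, play that is away from equilibrium must move once every $O(r)$ rounds, and this forces $r\gtrsim T/r$.

Second, *simultaneous mixing expands volume*. Small regret confines the cumulative losses to a small box. Hence few starting points can have small regret while staying near a mixed equilibrium.

### 1.1 Related work

We take from Gofer and Mansour (2016) the notion of anytime regret and the split of regret into first and second order terms. Guzmán et al. (2021) extended the non-negativity part of that analysis to variable rates. Lemma 1 restates these ideas for self-play.

The closest lower bounds all concern particular games.

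- Syrgkanis et al. (2015) show that for every rate there is a game in which Hedge has regret $\Omega(\sqrt T)$ against a best-responding opponent.
- Chen and Peng (2020) prove this when both players run Hedge, using a $2\times2$ game chosen according to the rate.
- Bailey and Piliouras (2019) study fixed-step gradient descent in $2\times 2$ zero-sum games. They prove an $O(\sqrt T)$ bound, and match it in Matching Pennies for one rate and one start.
- Abernethy et al. (2021) prove a $\sqrt T$ lower bound for fictitious play on the identity matrix.

Other dynamics, notably optimistic ones, have regret that is at most logarithmic in $T$ in zero-sum games (Daskalakis et al. 2011; Rakhlin and Sridharan 2013). Tsuchiya (2026) determines the minimax regret of deterministic dynamics. Our bounds separate RFTL from such methods in individual games.

Several of our tools are known. The coupling $F$ below is the Fenchel coupling of Mertikopoulos and Sandholm (2016). Bailey and Piliouras (2018) used its monotonicity to show that play is repelled from fully mixed equilibria. Volume expansion is due to Cheung and Piliouras (2019), who used it to establish chaos. Here these qualitative phenomena are turned into regret bounds that are uniform in the rate. The first phase of our schedule acts like the anchoring of Ryu et al. (2019).

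### 1.2 Outline

Section 2 fixes the setting and Sect. 3 collects basic inequalities. Section 4 treats a common fixed rate and Sect. 5 treats general schedules. Section 6 applies the results to specific algorithms and gives matching upper bounds. Section 7 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Zero-sum games

A game is a matrix $A\in[-1,1]^{m\times n}$ with $m,n\ge2$. Let $N=m+n$ and $\mathcal K=\Delta_m\times\Delta_n$. For $v\in\mathbb R^N$, we write $v^{(p)}$ for the block of player $p\in\{1,2\}$. In round $t$ the players choose a profile $x_t\in\mathcal K$ and observe their blocks of the loss vector
$$l_t=Jx_t,\qquad J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.$$
Note that $x\cdot Jx=0$. Let $L_t=\sum_{s\le t}l_s$.

The *duality gap* is $\operatorname{gap}(x)=-\min_{u\in\mathcal K}u\cdot Jx$. It is non-negative, 1-Lipschitz in $\|\cdot\|_1$, and zero exactly at the equilibria. The sum of the two players' regrets, and the *anytime regret*, are
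$$R_t=-\min_{u\in\mathcal K}u\cdot L_t=t\cdot\operatorname{gap}\Big(\frac1t\sum_{s\le t}x_s\Big),\qquad \hat R_T=\max_{t\le T}R_t .$$

We use three classical facts. The first two are from Bohnenblust et al. (1950), and the third is the error bound of Hoffman (1952).

- **(F1)** Lebesgue almost every game has a unique equilibrium.
- **(F2)** If the equilibrium $x^*$ is unique, then no action outside its support is a best response to it.
- **(F3)** If $x^*$ is unique, then $\|x-x^*\|_1\le\kappa_0\operatorname{gap}(x)$ on $\mathcal K$, for some $\kappa_0$.

### 2.2 Regularized Follow the Leader

Player $p$ has a continuous regularizer $\mathcal R_p$ on the simplex, with minimum 0, that is $\alpha$-strongly convex in the Euclidean norm. Let $M=\max\mathcal R_1+\max\mathcal R_2$. The potential $\Phi_p(z)=\min_u\{u\cdot z+\mathcal R_p(u)\}$ is concave, and its gradient $g_p(z)$ is the minimizer. By strong convexity,
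$$F_p(u,z):=u\cdot z+\mathcal R_p(u)-\Phi_p(z)\ \ge\ \tfrac\alpha2\|u-g_p(z)\|^2. \tag{1}$$
Adding two instances of (1) gives
$$(g_p(z)-g_p(z'))\cdot(z'-z)\ge\alpha\|g_p(z)-g_p(z')\|^2, \tag{2}$$
so $g_p$ is $1/\alpha$-Lipschitz. Without the index $p$, the symbols $\mathcal R,\Phi,F$ denote sums over both players, and $g=(g_1,g_2)$.

A *schedule* for player $p$ is a deterministic sequence $1\ge\eta_{p,1}\ge\eta_{p,2}\ge\dots>0$. Given a *start* $\theta\in[-1,1]^N$, the players use
$$Z_t^{(p)}=\theta^{(p)}/\eta_{p,1}+L_t^{(p)},\qquad z_t^{(p)}=\eta_{p,t}Z_{t-1}^{(p)},\qquad x_t=g(z_t).$$
The standard algorithm has $\theta=0$. In a *$\sigma$-perturbed start*, with $0<\sigma\le1$, the vector $\theta$ is uniform on $[-\sigma,\sigma]^N$. A *common fixed rate* means that $\eta_{p,t}=\eta\in(0,1]$ for all $p$ and $t$.

### 2.3 Regularity conditions

Each result states which of the following conditions it needs.

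- **(R1)** Each $\mathcal R_p$ is Hölder continuous with some exponent $a\in(0,1)$.
- **(R2)** For every $\rho>0$ there is $\beta$ such that
$$\mathcal R_p(u+sv)+\mathcal R_p(u-sv)-2\mathcal R_p(u)\le\beta s^2$$
whenever $v=e_i-e_{i'}$, $\min\{u_i,u_{i'}\}\ge\rho$ and $|s|\le\rho/2$.

### 2.4 Miscellaneous notation

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They depend on the game, on the regularizers, and on a threshold $\rho$ where one is present. They never depend on $T$, $\theta$, $\sigma$ or the rates.

## 3 The second order regret term in self-play

Writing $\eta=\eta_{p,t}$, $z=z_t^{(p)}$ and $l=l_t^{(p)}$, define
$$d_{p,t}=\frac1\eta\big(\Phi_p(z)+\eta\,g_p(z)\cdot l-\Phi_p(z+\eta l)\big)\ge0 .$$
Let $d_t=d_{1,t}+d_{2,t}$ and $D_t=\sum_{s\le t}d_s$. For a fixed rate, $D_t$ is the second order regret term of Gofer and Mansour, summed over the players. The next two lemmas are proved in the Appendix.

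**Lemma 1**

(i) *In the notation above, $\frac{\alpha}{2\eta}\|g_p(z+\eta l)-g_p(z)\|^2\le d_{p,t}\le (g_p(z)-g_p(z+\eta l))\cdot l\le C\eta$.*

(ii) *For any schedules, $|R_t-D_t|\le C/\min_p\eta_{p,t}$.*

(iii) *For a common fixed rate, $R_t\ge D_t+\frac\alpha{2\eta}\|x_{t+1}-x_1\|^2$, and for every $u\in\mathcal K$,*
$$F(u,z_{t+1})-F(u,z_t)=\eta d_t-\eta\,x_t\cdot Ju. \tag{3}$$

Small anytime regret also constrains play on every interval.

**Lemma 2** *Let the game have a unique equilibrium or a fully mixed one. There is $\kappa>0$ such that, if $\hat R_T\le r$, the average $\bar x$ of any $w$ consecutive profiles among $x_1,\dots,x_T$ satisfies $\operatorname{gap}(\bar x)\le\kappa r/w$. If the equilibrium $x^*$ is unique, then also $\|\bar x-x^*\|_1\le\kappa r/w$.*

## 4 Anytime regret under a common fixed rate

### 4.1 Movement costs regret

By Lemma 1(i) and the Cauchy–Schwarz inequality, for $s<t$,
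$$\|x_t-x_s\|^2\le\frac{2\eta(t-s)}{\alpha}\,(d_s+\dots+d_{t-1}). \tag{4}$$
Thus a move of constant length costs a constant if it takes $O(1/\eta)$ rounds. The difficulty is to exclude slower and cheaper moves, for instance along a continuum of stationary profiles in a degenerate game. We need a converse to (1).

**Lemma 3** *For every $u\in\mathcal K$ and $\delta>0$ there is $\epsilon>0$ such that $\|g(z)-u\|<\epsilon$ implies $F(u,z)<\delta$.*

*Proof* Let $x=g(z)$. If $x=u$ then $F(u,z)=0$. Otherwise let $\mu$ be the least positive coordinate of $u$, and assume $k=\mu/\|x-u\|>1$. The point $x'=u+k(x-u)$ lies in $\mathcal K$. Optimality of $x$ gives $(k-1)\,z\cdot(u-x)=z\cdot(x-x')\le M$. Hence
$$F(u,z)\le M/(k-1)+\mathcal R(u)-\mathcal R(x),$$
which tends to 0 as $x\to u$. $\square$

**Lemma 4** *Assume (R1). In every zero-sum game and for every $\rho>0$, there is $c>0$ such that for every common fixed rate, every start and all $s<t$,*
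$$\|x_t-x_s\|\ge\rho\quad\Longrightarrow\quad d_s+\dots+d_{t-1}\ge c .$$

*Proof* We prove a local claim. For every $u\in\mathcal K$ and every small enough $\rho'\le\rho/2$, there are $\epsilon\le\rho'/2$ and $c>0$ such that $\|x_s-u\|<\epsilon$ and $\|x_t-u\|\ge\rho'$ imply $D:=d_s+\dots+d_{t-1}\ge c$. Covering $\mathcal K$ by finitely many of the $\epsilon$-balls then proves the lemma. Below, constants may depend on $u$. We may assume that $t$ is the first time after $s$ with $\|x_t-u\|\ge\rho'$.

For an action $i$ of player $p$, put $b_i=(Ju)_i-u^{(p)}\cdot(Ju)^{(p)}\in[-2,2]$. Since $u\cdot Ju=0$, we have $x\cdot Ju=x\cdot b$ on $\mathcal K$. Let $I=\{i:b_i<0\}$. By (1), (3) and $\eta\le1$,
$$\frac\alpha2\rho'^2\le F(u,z_t)\le F(u,z_s)+D+2\sum_{i\in I}\sum_{\tau=s}^{t-1}\eta\,x_{\tau,i}. \tag{5}$$
We will show that the actions in $I$ have negligible weight until shortly before time $t$.

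Fix $i\in I$, an action of player $p$. Since $u^{(p)}\cdot b^{(p)}=0$, this player has an action $i'$ with $u_{i'}>0$ and $b_{i'}\ge0$. Take $\rho'$ so small that, for every such pair and some $\mu,\gamma>0$,
$$x_{i'}\ge\mu\quad\text{and}\quad(Jx)_{i'}-(Jx)_i\ge\gamma\qquad\text{whenever }\|x-u\|<\rho' .$$
Then $y_\tau=z_{\tau,i}-z_{\tau,i'}$ drops by at least $\gamma\eta$ in each of the rounds $s,\dots,t-1$.

Shifting mass $\mu$ from $i'$ to $i$ cannot improve on the minimizer $x_{t-1}$, so $y_{t-1}\ge-M/\mu$. Therefore
$$y_{t-1-k}\ge\gamma\eta k-M/\mu\qquad\text{for }0\le k\le t-1-s.$$
Shifting all the mass of $i$ to $i'$ cannot improve on $x_\tau$ either, so (R1) gives $x_{\tau,i}\,y_\tau\le Cx_{\tau,i}^a$. With $\omega=1/(1-a)>1$ and $U_0=\max\{1,2M/(\mu\gamma)\}$, we obtain
$$x_{t-1-k,i}\le C(\eta k)^{-\omega}\qquad\text{for }U_0/\eta\le k\le t-1-s. \tag{6}$$

Let $U\ge U_0$ be a constant to be chosen, and let $k_0=\lceil U/\eta\rceil$, so that $U\le\eta k_0\le2U$. If $t-s\le k_0$, then (4) gives $(\rho'/2)^2\le4UD/\alpha$, and we are done.

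Otherwise, split the inner sum in (5) according to $k=t-1-\tau$. By (6), the terms with $k\ge k_0$ add up to at most $CU^{1-\omega}$. For $k<k_0$, compare with time $t-1-k_0$ using (4). This gives $x_{t-1-k,i}\le CU^{-\omega}+\sqrt{4UD/\alpha}$. So (5) becomes
$$\frac\alpha2\rho'^2\le F(u,z_s)+CU^{1-\omega}+D+CU^{3/2}\sqrt D,$$
where $C$ does not depend on $U$. Choose $U$, and choose $\epsilon$ by Lemma 3, so that each of the first two terms on the right is at most $\alpha\rho'^2/8$. Then $D$ is at least a positive constant. $\square$

**Corollary 1** *Assume (R1) and a common fixed rate. In every zero-sum game, if the regret stays bounded then $x_t$ converges to an equilibrium.*

*Proof* By Lemma 1(iii), $\sum_t d_t<\infty$, so $(x_t)$ is a Cauchy sequence by Lemma 4. The gap of its limit is $\lim R_t/t=0$. $\square$

Combined with Lemma 2, this argument becomes quantitative.

**Theorem 1** *Assume (R1), and let the game have a unique equilibrium or a fully mixed one. For every $\rho>0$ there is $C$ such that for every common fixed rate, every start and every $T$,*
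$$\#\{t\le T:\operatorname{gap}(x_t)\ge\rho\}\le C(\hat R_T+1)^2 .$$

*Proof* Let $r=\hat R_T$ and $w=\lfloor2\kappa r/\rho\rfloor+1$. Divide the rounds into blocks of length $w$ and a shorter remainder. By Lemma 2, the average over a full block has gap less than $\rho/2$.

If a full block contains a round $t$ with $\operatorname{gap}(x_t)\ge\rho$, it therefore contains a round $s$ with $\|x_s-x_t\|_1>\rho/2$. By Lemma 4, this block contributes at least $c$ to $D_T$. Since $D_T\le r$, there are at most $r/c$ such blocks. The count is thus at most $w(r/c+1)$. $\square$

### 4.2 Games with a fully mixed equilibrium

**Theorem 2** *Assume (R1). Let the game have a fully mixed equilibrium, let $\theta=0$, and suppose that $x_1=g(0)$ is not an equilibrium. There is $c>0$ such that*
$$\hat R_T\ge c\sqrt T\qquad\text{for all }T\ge1\text{ and all common fixed rates }\eta\in(0,1].$$

*Proof* Let $x^*$ be a fully mixed equilibrium. Then $Jx^*$ is constant on each player's block, so $x\cdot Jx^*=0$ on $\mathcal K$.

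Let $u$ be any equilibrium. The linear function $x\mapsto x\cdot Ju$ is non-negative on $\mathcal K$ and vanishes at the relative interior point $x^*$. Hence it vanishes on $\mathcal K$. By (3), $F(u,z_t)$ is non-decreasing in $t$. By (1), it is always at least $\alpha\delta^2/2$, where $\delta>0$ is the distance from $x_1$ to the set of equilibria.

By Lemma 3, each equilibrium has an open neighborhood that play never visits, at any rate. Outside the union of these neighborhoods, the gap is at least some $\rho>0$, by compactness. Theorem 1 gives $T\le C(\hat R_T+1)^2$. Since $\hat R_T\ge\operatorname{gap}(x_1)>0$, the claim follows. $\square$

### 4.3 Games with a unique equilibrium

Without full support, the last term of (3) can draw play toward the equilibrium. We show that this helps only for rare starts. The next two lemmas hold for arbitrary schedules.

**Lemma 5** *Assume (R2) and fix $\rho>0$. There is $c>0$ such that, if $u=g_p(z)$ has $u_i,u_{i'}\ge\rho$ and $v=e_i-e_{i'}$, then*
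$$\Phi_p(z+y)\le\Phi_p(z)+u\cdot y-c\,(v\cdot y)^2\qquad\text{for }\|y\|_\infty\le1 .$$
*In particular, $-Dg_p(z)\succeq2c\,vv^\top$ if $g_p$ is differentiable at $z$.*

*Proof* We may take $\beta\ge2/\rho$ in (R2). The function $f(s)=(u+sv)\cdot z+\mathcal R_p(u+sv)$ is minimal at 0, so (R2) gives $f(s)\le\Phi_p(z)+\beta s^2$ for $|s|\le\rho/2$. Hence
$$\Phi_p(z+y)\le\Phi_p(z)+u\cdot y+s\,v\cdot y+\beta s^2.$$
Take $s=-v\cdot y/(2\beta)$. $\square$

Call round $t$ *$\rho$-interacting* if there are rows $i,i'$ and columns $j,j'$, each of weight at least $\rho$ in $x_t$, such that
$$A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}\ne0. \tag{7}$$
Let $\Lambda_T$ be the sum of $\eta_{1,t}\eta_{2,t}$ over the $\rho$-interacting rounds $t\le T$.

**Lemma 6** *Assume (R2), a unique equilibrium and a $\sigma$-perturbed start, and fix $\rho>0$. For any schedules and all $r,\lambda>0$,*
$$\Pr\big(\hat R_T\le r,\ \Lambda_T\ge\lambda\big)\le\Big(1+\frac{\kappa r}{\sigma}\max_p\eta_{p,1}\Big)^N e^{-c\lambda}.$$

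*Proof* We have $Z_t=\Psi_t(Z_{t-1})$ for the Lipschitz map
$$\Psi_t(Z)=Z+J\big(g_1(\eta_{1,t}Z^{(1)}),\,g_2(\eta_{2,t}Z^{(2)})\big).$$
This map is injective. Indeed, suppose $\Psi_t(Z)=\Psi_t(Z')$, and let $x,x'$ be the corresponding profiles. Then $Z'-Z=J(x-x')$, so $(x-x')\cdot(Z'-Z)=0$. By (2), $x=x'$, and hence $Z=Z'$.

At almost every $Z$, the matrices $H_p=-Dg_p(\eta_{p,t}Z^{(p)})$ exist and are symmetric positive semi-definite. A product of two such matrices has non-negative eigenvalues, so the block determinant formula gives
$$\det D\Psi_t=\det\big(I+\eta_{1,t}\eta_{2,t}A^\top H_1AH_2\big)\ge1+\eta_{1,t}\eta_{2,t}\operatorname{tr}(A^\top H_1AH_2)\ge1 .$$
In a $\rho$-interacting round, Lemma 5 bounds the trace from below by a constant times the square of the expression in (7). Since the rates are at most 1, the determinant is then at least $\exp(c\,\eta_{1,t}\eta_{2,t})$.

The area formula says that $\operatorname{vol}\Psi(B)=\int_B|\det D\Psi|$ for an injective Lipschitz map $\Psi$ and a measurable set $B$ (Evans and Gariepy 1992). In particular, preimages of null sets under $\Psi_t$ are null. So the chain rule holds almost everywhere for $\Psi=\Psi_T\circ\dots\circ\Psi_1$. If $B$ is the set of values of $Z_0$ for which the event occurs, then $\operatorname{vol}\Psi(B)\ge e^{c\lambda}\operatorname{vol}B$.

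Now $Z_0$ is uniform on a box with half-sides $\sigma/\eta_{p,1}$. On $B$, Lemma 2 gives $\|Z_T-Z_0-TJx^*\|_\infty\le\kappa r$. So $\Psi(B)$ lies in a box with half-sides $\sigma/\eta_{p,1}+\kappa r$. Comparing the volumes of the two boxes proves the lemma. $\square$

**Theorem 3** *Assume (R1) and (R2). Let the game have a unique equilibrium $x^*$, which is not pure and differs from $g(0)$. There are $\sigma_0,c,C>0$ such that the following hold for every common fixed rate and every $\sigma$-perturbed start with $\sigma\le\sigma_0$.*

(i) *For all $T\ge1$ and $r\ge1$, $\ \Pr(\hat R_T\le r)\le C\sigma^{-N}e^{-cT/r^2}$.*

(ii) *Almost surely, $\liminf_{T\to\infty}R_T/\sqrt T\ge c$.*

*Proof* Some rows and columns in the support of $x^*$ satisfy (7). Otherwise, on the support, $A_{ij}$ would be a function of $i$ plus a function of $j$. It would then be constant there, because $x^*$ makes both players indifferent. By (F2), all nearby profiles with the same support would be equilibria. As $x^*$ is not pure, this contradicts uniqueness.

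Choose $\delta,\sigma_0>0$ such that $\|x_1-x^*\|\ge2\delta$ whenever $\|\theta\|_\infty\le\sigma_0$. Choose $\rho$ so small that every round with $\operatorname{gap}(x_t)<\rho$ is $\rho$-interacting and has $\|x_t-x^*\|\le\delta$.

By Theorem 1, there is $C_0\ge1$ such that, if $T\ge C_0r^2$ and $\hat R_T\le r$, at least $T/2$ rounds are of this kind. For $T\ge C_0r^2$, Lemma 6 therefore gives
$$\Pr(\hat R_T\le r)\le(1+\kappa\eta r/\sigma)^Ne^{-c\eta^2T}. \tag{8}$$

If the event is non-empty, some such round has $\|x_t-x_1\|\ge\delta$. Lemma 1(iii) then gives $G:=\eta r\ge\alpha\delta^2/2$. The right side of (8) is at most $\sigma^{-N}(1+\kappa G)^N\exp(-cG^2T/r^2)$. Half of the exponent absorbs the polynomial factor, which proves (i) for $T\ge C_0r^2$. For smaller $T$, (i) holds by taking $C$ large.

For (ii), put $r=\sqrt{T/C_0}$ in (8). The bounds are summable in $T$, so almost surely $\hat R_T>\sqrt{T/C_0}$ for all large $T$. Since $D_t$ is non-decreasing, Lemma 1(ii) gives $R_T\ge\hat R_T-C/\eta$. $\square$

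## 5 Beyond a common fixed rate

Lemma 4 uses the equality of the two rates. In typical games a different argument can replace it. Call a game *generic*, for the given regularizers, if the following hold.

- **(G1)** It has a unique equilibrium $x^*$.
- **(G2)** No row or column contains two equal entries, and (7) holds for all $i\ne i'$ and $j\ne j'$.
- **(G3)** If $x^{*(p)}$ is not pure, it does not minimize $\mathcal R_p$ on the face spanned by its support.

Under (G2), a pure strategy has a unique best response, so in equilibrium either both players mix or neither does.

Almost every game is generic. For (G1) this is (F1), and for (G2) it is clear. If these two hold and (G3) fails, then one of the finitely many face minimizers makes the opponent indifferent between two actions. That is a non-trivial linear equation in $A$.

**Theorem 4** *Assume (R2), and let the game be generic with no pure equilibrium. There are $\sigma_0,c,C>0$ such that for any two schedules, every $\sigma$-perturbed start with $\sigma\le\sigma_0$, and all $T\ge1$ and $r\ge1$,*
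$$\Pr(\hat R_T\le r)\le C\,(\Gamma/\sigma)^N e^{-cT/r^2},\qquad\text{where }\ \Gamma=\min\Big\{T,\ \max_p\frac{\eta_{p,1}}{\eta_{p,T}}\Big\}.$$

*Proof* We may assume that $T\ge C_0r^2$ for a large constant $C_0$, and that the event is non-empty. Consider a trajectory in the event, and let $T'=\lfloor T/2\rfloor$.

*Step 1: the rates are not small.* Let $u_p$ minimize $\mathcal R_p$ on the face spanned by the support of $x^{*(p)}$. By (G3),
$$\xi=\min_p\{\mathcal R_p(x^{*(p)})-\mathcal R_p(u_p)\}>0.$$
Set $\sigma_0=\min\{1,\xi/8\}$. For $T'<t\le2T'$, Lemma 2 gives
$$\big\|z_t^{(p)}-\eta_{p,t}(t-1)(Jx^*)^{(p)}\big\|_\infty\le\sigma+\kappa r\eta_{p,T'} .$$
Since $u_p$ is a best response to $x^*$, optimality of $x_t^{(p)}$ implies
$$\mathcal R_p(x_t^{(p)})\le\mathcal R_p(u_p)+2\sigma+2\kappa r\eta_{p,T'} .$$
By convexity, the same bound holds for the average of these strategies. That average is within $\kappa r/T'\le3\kappa/C_0$ of $x^{*(p)}$. For large $C_0$, the value of $\mathcal R_p$ there is at least $\mathcal R_p(x^{*(p)})-\xi/4$. Together with Lemma 1(ii), this yields
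$$\eta_{p,T'}\ge\frac{\xi}{4\kappa r}\quad(p=1,2),\qquad D_{T'}\le Cr. \tag{9}$$

*Step 2: the slower player must often mix.* Let $p$ be a player with the smaller rate at time $T'$, and let $p'$ be the opponent. Put $G=r\eta_{p',T'}\ge c$. These choices depend only on the schedules and on $r$.

For a mixed strategy $u$, let $\nu(u)=1-\max_iu_i$. Let $\delta$ be the least absolute difference between two entries of a row or column of $A$. Fix
$$\rho=\min\big\{1/8,\ \delta/8,\ \nu(x^{*(1)})/4,\ \nu(x^{*(2)})/4\big\},$$
and let $W$ be the sum of $\eta_{p,t}$ over the rounds $t\le T'$ with $\nu(x_t^{(p)})\ge\rho$.

Lowering the rate from $\eta$ to $\eta'$ has a limited effect. With $u=g_p(\eta Z)$ and $u'=g_p(\eta'Z)$, inequality (1) and the optimality of $u'$ give
$$\tfrac\alpha2\|u-u'\|^2\le F_p(u',\eta Z)\le M(\eta/\eta'-1).$$
Fix $\gamma\in(0,1]$ such that $\eta/\eta'\le1+\gamma$ implies $\|u-u'\|\le\rho/2$.

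Divide the first $T'$ rounds into blocks of length $w=\lceil\kappa r/\rho\rceil$, discarding the remainder. Call a block *steady* if $\eta_{p,t}$ falls within it by a factor of at most $1+\gamma$. By (9), at most $C\ln(Cr)$ blocks are not steady. So at least $cT/r-Cr$ blocks are steady.

Consider a steady block. By Lemma 2, every action of player $p$ has average weight at most $1-3\rho$ in it. There are two cases.

- *Some round $t$ of the block has $\nu(x_t^{(p)})\ge2\rho$.* For $s$ in the block, $\|x_s^{(p)}-x_t^{(p)}\|\le\rho/2+C\eta_{p,t}|s-t|$. So at least $\min\{w,c/\eta_{p,t}\}$ rounds of the block have $\nu\ge\rho$, and each has rate at least $\eta_{p,t}/2$. By (9), the block contributes at least $c$ to $W$.
- *In every round some action has weight above $1-2\rho$.* This action must change between two consecutive rounds $t,t+1$ of the block. Then $\|x_{t+1}^{(p)}-x_t^{(p)}\|\ge1/2$, and the change of rate accounts for at most $\rho/2$ of this. By Lemma 1(i), $d_t\ge\alpha/32$.

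Summing over the steady blocks and using (9), we get
$$W\ge cT/r-Cr. \tag{10}$$

*Step 3: mixing costs either regret or volume.* In a round counted by $W$, player $p$ gives weight at least $\rho/N$ to two actions.

If $\nu(x_t^{(p')})<\rho$, the losses of these actions differ by at least $\delta-4\rho\ge\delta/2$. Lemma 5 then gives $d_t\ge c\,\eta_{p,t}$. Otherwise the round is $(\rho/N)$-interacting by (G2), and $\eta_{p,t}\le(r/G)\,\eta_{1,t}\eta_{2,t}$. With $\Lambda$ defined for the threshold $\rho/N$, it follows that
$$W\le CD_{T'}+(r/G)\Lambda_{T'} .$$
By (9) and (10), $\Lambda_{T'}\ge cGT/r^2$ if $C_0$ is large.

Finally, monotonicity of the schedules and (9) show that each player's rate falls by a factor of at most $C\Gamma$ up to time $T'$. Hence $r\max\{\eta_{1,1},\eta_{2,1}\}\le CG\Gamma$. Lemma 6 at time $T'$ bounds the probability of the event by $(CG\Gamma/\sigma)^N\exp(-cGT/r^2)$. Since $G\ge c$, half of the exponent absorbs the factor $G^N$. $\square$

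## 6 Application to specific regret minimization algorithms

### 6.1 Standard regularizers

A separable regularizer $\sum_i\psi(u_i)$ satisfies (R1) if $\psi$ is Hölder continuous. It satisfies (R2) if $\psi$ is twice continuously differentiable on $(0,1]$. So all the results above apply to:

- Hedge, with $\psi(s)=s\ln s$;
- Online Gradient Descent with lazy projection, with $\psi(s)=s^2/2$;
- the Tsallis entropies, with $\psi(s)=-s^a$ for $0<a<1$.

By Lemma 1, the rate $1/\sqrt T$ gives $\hat R_T=O(\sqrt T)$. Hence the order $\sqrt T$ in Theorems 2 and 3(i) cannot be improved. Pure equilibria do have to be excluded, as the next lemma shows.

**Lemma 7** *If the equilibrium is unique and pure, then every sufficiently small common fixed rate gives $\hat R_T\le C/\eta$, for all $T$ and all starts.*

*Proof* Lemma 1(i) and the Lipschitz property of $g$ give
$$d_t\le(x_t-x_{t+1})\cdot Jx_t\le(x_t-x_{t+1})\cdot Jx^*+C\eta\|x_t-x^*\|_1 .$$
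The first term telescopes. Since $x^*$ is a vertex, no coordinate of $x_t-x^*$ changes sign. So Lemma 2 gives $\sum_{t\le T}\|x_t-x^*\|_1\le\kappa\hat R_T$. By Lemma 1(ii), $\hat R_T\le C/\eta+C\eta\hat R_T$. $\square$

### 6.2 Hedge with a decreasing rate

For fixed $\sigma$, Theorem 4 leaves room for a schedule to gain a factor of $\sqrt{\log T}$. We now realize this gain. A quickly decreasing rate first brings play polynomially close to the equilibrium. The rate is then frozen at a value $\eta$, and play needs $\Omega(\eta^{-2}\log T)$ rounds to escape.

**Theorem 5** *For $T\ge2$, let both players run Hedge with*
$$\eta_t=\min\{t,t_0\}^{-2/3},\qquad t_0=\big\lceil(6T/\ln T)^{3/4}\big\rceil .$$
*In every game with a unique equilibrium, and from every start, $\hat R_T\le C\sqrt{T/\ln T}$.*

*Proof* We may assume that $T$ is large. Let $S$ be the support of the equilibrium $x^*$.

*Reduction to the support.* Lemma 1 gives $\hat R_t\le Ct^{2/3}+Ct\,t_0^{-2/3}$. By (F2) and Lemma 2, for all $t$ beyond a constant $t_1$, every action outside $S$ trails the same player's actions in $S$ by at least $ct$. Since $t\eta_t\ge t^{1/3}$, the weight of $x_t$ outside $S$ is at most $\epsilon_t=C\exp(-ct^{1/3})$.

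Until the last paragraph of the proof, restrict $z_t,J,g,F$ to the subgame on $S$. Identify vectors that differ by a constant on each player's block; this changes neither $g$ nor $F$. Then $Jx^*=0$, and with $\lambda_t=\eta_{t+1}/\eta_t$,
$$z_{t+1}=\lambda_t\big(z_t+\eta_tJg(z_t)\big)+O(\epsilon_t). \tag{11}$$

Here $F(u,z)$ is the sum of the two divergences $\mathrm{KL}(u^{(p)}\,\|\,g_p(z^{(p)}))$. It is convex and Lipschitz in $z$. By Hoeffding's lemma,
$$F(u,z+y)\le F(u,z)+(u-g(z))\cdot y+\tfrac12\sum_p\|y^{(p)}\|_\infty^2 .$$
For $y=\eta J(g(z)-u)$ the linear term vanishes. Pinsker's inequality then gives
$$F\big(u,\,z+\eta J(g(z)-u)\big)\le F(u,z)+\eta^2\min\{4,F(u,z)\}. \tag{12}$$

*The decreasing phase.* By (11), (12) and convexity,
$$F(x^*,z_{t+1})\le\lambda_tF(x^*,z_t)+(1-\lambda_t)F(x^*,0)+4\eta_t^2+C\epsilon_t .$$
So $F(x^*,z_t)\le C$ for $t\le t_0$. Since $x^*$ is positive on $S$, the vectors $z_t$ are bounded in this range.

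Let $V$ be the space of vectors on $S$ whose blocks each sum to zero. If $v\in V$ and $Jv=0$ under our identification, then (F2) shows that $x^*+sv$ is an equilibrium for small $s$. Hence $v=0$. By counting dimensions, $J$ maps $V$ onto the space of identified vectors.

Choose $z^*$ with $g(z^*)=x^*$, and $v\in V$ with $Jv=z^*$. Put
$$\tau_t=(t+1)^{2/3}-t^{2/3},\qquad u_t=x^*+\tau_tv .$$
For $t$ beyond a constant, $u_t$ is a profile close to $x^*$. For $t<t_0$ we have $\lambda_t\eta_t\tau_t=1-\lambda_t$, so (11) reads
$$z_{t+1}=\lambda_t\big(z_t+\eta_tJ(g(z_t)-u_t)\big)+(1-\lambda_t)z^*+O(\epsilon_t).$$

For bounded $z$, the function $F(\cdot,z)$ is Lipschitz near $x^*$. Also $F(x^*,z^*)=0$. So by (12) and convexity, $f_t=F(u_t,z_t)$ satisfies
$$f_{t+1}\le\lambda_tf_t+4\eta_t^2+C(1-\lambda_t)\tau_t+C|\tau_{t+1}-\tau_t|+C\epsilon_t\le\lambda_tf_t+Ct^{-4/3}.$$
Multiplying by $(t+1)^{2/3}$ and summing gives $f_t\le Ct^{-1/3}$. Consequently $F(x^*,z_{t_0})\le Ct_0^{-1/3}$.

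*The frozen phase.* For $t\ge t_0$ we have $\lambda_t=1$ and $\eta_t^2\le(\ln T)/(6T)$. By (11) and (12), for $t_0\le t\le T+1$,
$$F(x^*,z_t)\le T^{1/6}\Big(Ct_0^{-1/3}+C\sum_{s\ge t_0}\epsilon_s\Big)\le C,$$
because $t_0\ge\sqrt T$. Thus $z_t$ is bounded for all $t\le T+1$.

We return to the full game. We have shown that each player's cumulative losses on $S$ differ by at most $Ct_0^{2/3}$. For $t\ge t_1$ the leading actions lie in $S$. Hence
$$R_t\le Ct_0^{2/3}-x^*\cdot L_t=Ct_0^{2/3}+\sum_{s\le t}x_s\cdot Jx^*\le Ct_0^{2/3}+C\sum_s\epsilon_s\le C\sqrt{T/\ln T}.$$
For $t<t_1$ the regret is at most a constant. $\square$

Theorems 4 and 5, Lemma 7 and the standard upper bound combine into a classification.

**Corollary 2** *For almost every zero-sum game, Hedge self-play from a $\sigma$-perturbed start, with $\sigma$ fixed and sufficiently small, behaves as follows.*

(i) *If the game has a pure equilibrium, some fixed rate keeps the regret bounded.*

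(ii) *Otherwise, the infimum of $\mathbb E\hat R_T$ over all pairs of fixed rates in $(0,1]$ is $\Theta(\sqrt T)$. Its infimum over all pairs of schedules is $\Theta(\sqrt{T/\log T})$.*

## 7 Scope of the results

The cap of 1 on the rates is a normalization. Any other fixed cap can be absorbed into the regularizers, at the price of different constants. The bounds are not uniform as the cap tends to infinity, so they do not cover fictitious play. The constants also depend on the game, and in Lemma 4 they come from a compactness argument.

Schedules must be non-increasing and may not react to the observed losses. We treat RFTL with exact loss vectors. We do not treat mirror descent where it differs from RFTL, or regularizers that are unbounded on the simplex.

Theorems 3 and 4 use a random start, but very little randomness is needed. By Theorem 4, a perturbation of size $T^{-k}$, for any fixed $k>0$, still forces anytime regret $\Omega(\sqrt{T/\log T})$ with high probability. We do not know whether the unperturbed start suffices in almost every game whose equilibrium is neither pure nor fully mixed.

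## Appendix: Missing proofs

*Proof of Lemma 1* (i) We have $\eta d_{p,t}=F_p(g_p(z),z+\eta l)$, so the first inequality is (1). The second is concavity of $\Phi_p$, and the third is the Lipschitz property of $g_p$.

(ii) Fix a player, drop the index $p$, and let $\phi_s(Z)=\min_u\{u\cdot Z+\mathcal R(u)/\eta_s\}$. Then
$$\sum_{s\le t}d_s=\sum_{s\le t}x_s\cdot l_s-\phi_t(Z_t)+\phi_1(Z_0)+\sum_{s=2}^t\big(\phi_s-\phi_{s-1}\big)(Z_{s-1}).$$
The last sum lies in $[0,M/\eta_t]$. Both $|\phi_1(Z_0)|$ and $|\phi_t(Z_t)-\min_iL_{t,i}|$ are at most $(M+1)/\eta_t$. Summing over the players proves the claim.

(iii) Since $x_t\cdot l_t=0$, we have $\eta d_t=\Phi(z_t)-\Phi(z_{t+1})$. Together with $u\cdot l_t=-x_t\cdot Ju$, this gives (3). Summing over rounds,
$$\eta D_t=\Phi(\theta)-\Phi(\theta+\eta L_t)=-\eta\,x_{t+1}\cdot L_t-F(x_{t+1},\theta).$$
Now use $-x_{t+1}\cdot L_t\le R_t$ and (1). $\square$

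*Proof of Lemma 2* If $x^*$ is unique, (F3) gives $\|\sum_{s\le t}(x_s-x^*)\|_1\le\kappa_0r$ for all $t\le T$. Subtracting two such sums bounds $\|\bar x-x^*\|_1$, and hence the gap, by $2\kappa_0r/w$.

If $x^*$ is fully mixed, then $x\cdot Jx^*=0$ on $\mathcal K$, so $x^*\cdot L_t=0$. Let $\mu$ be the least coordinate of $x^*$. For $u\in\mathcal K$, write $x^*=\mu u+(1-\mu)u'$ with $u'\in\mathcal K$. Since $u'\cdot L_t\ge-r$, we get $u\cdot L_t\le r/\mu$. For the rounds $s+1,\dots,s+w$, it follows that
$$w\operatorname{gap}(\bar x)=\max_{u\in\mathcal K}u\cdot(L_s-L_{s+w})\le r/\mu+r. \qquad\square$$
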